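# Bounded Ratios of Lévy Exponents and $L^p$ Estimates for Combined Fractional Operators with General Monotone Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Commuting generators $A$ and $B$ of positive semigroups that are contractive on $L^1$ and $L^\infty$ are considered. It is proved that an inequality $\|Ax\|_2\le\|Bx\|_2$ implies the same inequality in $L^p$, $1<p<\infty$, up to a factor that depends only on $p$. In particular, every bounded ratio of two Lévy exponents is an $L^p$ Fourier multiplier, with no symmetry, smoothness or scaling assumption and with a bound independent of the dimension. The factor is $O((pp')^2)$ in general, where $p'=p/(p-1)$. For ratios with a sectorial denominator it is $O(pp')$, which is the optimal order. These bounds come from an entropy inequality. As a consequence, a combined fractional derivative on the line, with weight different from $1/2$, controls its left and right parts in $L^p$, uniformly over all nonnegative nonincreasing kernels. Mixed-norm maximal regularity is also obtained for nonlocal systems with time-measurable symbols, under pointwise ellipticity bounds alone. Examples show that commutation and monotonicity cannot be dropped.

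**Keywords:** combined fractional derivatives; general kernels; Lévy exponents; Fourier multipliers; Markov semigroups; maximal regularity

## 1. Introduction

One purpose of fractional calculus with general kernels is to prove once, for a whole class of operators, what would otherwise be proved model by model. Two such classes are the analytic kernels of Fernandez, Özarslan and Baleanu [1] and the completely monotone kernels of Kochubei [2]. In $L^2(\mathbb R)$ this aim is easy to reach, since Plancherel's theorem turns inequalities between operators into inequalities between symbols. In $L^p$, the usual multiplier theorems require smoothness of the symbol and give constants that depend on the kernel. We show that, for monotone kernels, comparing two derivatives in $L^p$ is no harder than comparing them in $L^2$.

The question comes from the combined derivative $\gamma D_++(1-\gamma)D_-$ of Malinowska and Torres [3]. Ndaïrou and Torres [4] study optimal control problems for this operator with a general analytic kernel. Their lemma on continuity of solutions uses the idea that the combination bounds $D_+x$ and $D_-x$ separately. They apply it pointwise, and in that form it fails: for $x(t)=t$ and $0<\gamma<1$, the combined Caputo derivative vanishes at a point where neither part does. In $L^2(\mathbb R)$ it is true whenever $\gamma\neq1/2$. In $L^p(\mathbb R)$ it contains M. Riesz's theorem on the Hilbert transform (Example 1).

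For a monotone kernel, the three operators have Lévy exponents as symbols. We are thus led to ask whether every bounded ratio of Lévy exponents is an $L^p$ multiplier. The answer is yes. For any two Lévy exponents on $\mathbb R^d$, with $\psi_2\not\equiv0$, and any $1<p<\infty$, we prove that
$$
\|\psi_1/\psi_2\|_\infty\le\|\psi_1/\psi_2\|_{M_p}\le C\,(pp')^2\,\|\psi_1/\psi_2\|_\infty, \tag{1}
$$
where $C$ is an absolute constant. This is a case of a theorem on commuting Markov generators, which need not be normal operators.

Several special cases and related results are known.

(i) Bañuelos and Bogdan [5] treat even symbols whose numerator is obtained by modulating the Lévy measure of the denominator, with the constant $\max(p,p')-1$. See [6] for an extension and [7] for weak type bounds.

(ii) The Dore–Venni theorem [8] bounds $A(A+B)^{-1}$ under a condition on angles. See [9,10] for Markov generators.

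(iii) Estimates in $L^p$ for nonlocal equations are known for measures comparable to stable ones [11,12] and under scaling conditions [13]. Recent work covers operators related to Bernstein functions [14], and Dong and Ryu [15] allow singular, time-measurable Lévy measures of a fixed order.

(iv) Krylov and Priola [16] obtain dimension-free estimates for second order equations with time-measurable coefficients.

These results compare Lévy measures, use scaling, or require the numerator to be a summand of the denominator. In (1), only the moduli of the symbols are compared. To our knowledge, this is new even for real exponents. We do not recover the exact constant of [5], weak type bounds, or weighted estimates.

Our main proof follows a functional along two semigroup flows, as in the Bellman function method of Dragičević and Volberg [17] and Carbonaro and Dragičević [18]. The new ingredient is a substitution that replaces the comparison of jump measures by a comparison of bilinear forms. It leads to a rearrangement inequality of the type known for the Hilbert transform [19]. A second, shorter argument, based on classical bounds for imaginary powers, gives worse constants but also covers products of exponents and mixed norms.

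Section 2 collects definitions and quoted results. Section 3 contains a regularization (Lemma 4), an integration by parts formula (Lemma 5) and the substitution (Lemma 6). In Section 4 we prove the entropy inequality (Theorem 1), the passage from $L^2$ to $L^p$ (Theorems 2–4), the separation of left and right derivatives (Theorem 5) and maximal regularity (Theorem 6). Examples 1–3 test the hypotheses. Section 5 states what remains open.

## 2. Preliminaries

Throughout, $1<p,q<\infty$, and $C$ denotes absolute constants. Measure spaces are $\sigma$-finite and standard Borel. We write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2$, and $\|m\|_{M_p}$ for the norm on $L^p(\mathbb R^d)$ of the Fourier multiplier $m(D)$. One always has $\|m\|_\infty\le\|m\|_{M_p}$.

**Definition 1.** An operator $A$ on $L^2(\Sigma,\mu)$ is a *Markov generator* if $-A$ generates a strongly continuous semigroup $e^{-sA}$ that preserves positivity and is contractive for the $L^1$ and $L^\infty$ norms. Two Markov generators *commute* if their semigroups do. A Markov generator is *elementary* if $A=c(I-P)$, where $c>0$ and $P$ preserves positivity and has norm less than $1$ for both the $L^1$ and $L^\infty$ norms.

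The semigroup is then strongly continuous and contractive on each $L^p$, and $\mathrm{Dom}_p(A)$ denotes the domain of $A$ there. The resolvents on different $L^p$ spaces agree. Hence, if $x\in\mathrm{Dom}_q(A)$ and $x,Ax\in L^p$, then $x\in\mathrm{Dom}_p(A)$. An elementary generator is bounded and invertible on every $L^p$, and its semigroup decays exponentially.

**Definition 2** (See [20])**.** A *Lévy exponent* is a continuous function $\psi:\mathbb R^d\to\mathbb C$ such that, for every $s>0$, $e^{-s\psi}$ is the Fourier transform of a sub-probability measure.

The operators $\psi(D)$ are commuting Markov generators, whose semigroups are also strongly continuous on $L^1$. One has $\operatorname{Re}\psi\ge0$. If $\psi\not\equiv0$, its zero set is empty or a proper closed subgroup, and so has measure zero.

**Definition 3.** A *monotone kernel* is a nonzero, nonincreasing, right-continuous function $k:(0,\infty)\to[0,\infty)$ that is integrable on $(0,1)$ and tends to $0$ at infinity. Let $\nu$ be the measure with $\nu((r,\infty))=k(r)$. For absolutely continuous $x$ with $x'\in L^1(\mathbb R)$, and for $\gamma\in[0,1]$, set
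$$
D^k_\pm x(t)=\int_0^\infty\big(x(t)-x(t\mp r)\big)\,\nu(dr)=\pm\int_0^\infty k(r)\,x'(t\mp r)\,dr,
$$
$$
D^{k,\gamma}=\gamma D^k_++(1-\gamma)D^k_-.
$$

If $x\in AC[a,b]$ is extended by its end values, these are the left, right and combined Caputo derivatives on $[a,b]$. A kernel of [1,4] is covered if it is nonnegative and nonincreasing on $(0,b-a)$; one extends it by zero.

The symbols of $D^k_+$, $D^k_-$ and $D^{k,\gamma}$ are, respectively, the Lévy exponents
$$
\varphi(\xi)=\int_0^\infty(1-e^{-i\xi r})\,\nu(dr),\qquad\overline\varphi,\qquad\varphi_\gamma=\operatorname{Re}\varphi+i(2\gamma-1)\operatorname{Im}\varphi. \tag{2}
$$
We use the same notation for the corresponding Markov generators. Their domains in $L^1$ contain $W^{1,1}(\mathbb R)$.

**Lemma 1** (Kato [21,22])**.** *Let $T$ and $T_1$ be maximal accretive operators on a Hilbert space.*

*(i) The operators $T^{1/4}$ and $(T^*)^{1/4}$ have the same domain, and $\|(T^*)^{1/4}x\|\le C\|T^{1/4}x\|$.*

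*(ii) On the domain of $T^{1/2}$, one has $\|T^{1/4}x\|^2\le C\operatorname{Re}\langle T^{1/2}x,x\rangle$.*

*(iii) If $T$ and $T_1$ are bounded and $\|T_1x\|\le M\|Tx\|$ for all $x$, then $\|T_1^{1/4}x\|\le CM^{1/4}\|T^{1/4}x\|$.*

Let $f^\#$ be the nonincreasing rearrangement of $|f|$ on $(0,\infty)$, and put
$$
\mathcal C(f,g)=\int_0^\infty\!\!\int_0^\infty\frac{f^\#(r_1)\,g^\#(r_2)}{\max(r_1,r_2)}\,dr_1\,dr_2 .
$$

**Lemma 2** (Theorem 341 of [23])**.** *One has $\mathcal C(f,g)\le pp'\,\|f\|_p\|g\|_{p'}$.*

The next result is needed only for Theorem 4.

**Lemma 3** (Imaginary powers [24,25])**.** *There is $N=N(p,q)$ such that, for every elementary generator $A$ and every $\tau\in\mathbb R$, the operator $A^{i\tau}\otimes I$ has norm at most $Ne^{2|\tau|}$ on $L^q(\Sigma;L^p(\mathbb R^d))$.*

## 3. Fundamental Properties

We first show how to reduce matters to elementary generators. For $0<\varepsilon<1$, put
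$$
A_\varepsilon=(\varepsilon+A)(1+\varepsilon A)^{-1}.
$$

**Lemma 4** (Regularization)**.** *Let $A$ and $B$ be Markov generators.*

*(i) The operator $A_\varepsilon$ is elementary, and $A_\varepsilon x\to Ax$ in $L^p$ as $\varepsilon\to0$, for each $x\in\mathrm{Dom}_p(A)$.*

*(ii) The adjoint and the square root of an elementary generator are elementary.*

*(iii) If $\mathrm{Dom}_2(B)\subset\mathrm{Dom}_2(A)$ and $\|Ax\|_2\le\|Bx\|_2$ there, then $T_\varepsilon=A_\varepsilon B_\varepsilon^{-1}$ has norm at most $7$ on $L^2$.*

**Proof.** The operator $(1+\varepsilon A)^{-1}$ is an average of the semigroup. It is therefore a positive contraction, and it tends strongly to $I$. Since
$$
\varepsilon A_\varepsilon=I-(1-\varepsilon^2)(1+\varepsilon A)^{-1},
$$
we obtain (i), together with $\|\varepsilon A_\varepsilon\|\le2$.

The assertion on adjoints follows by duality. Next, write $1-\sqrt{1-z}=\sum_{n\ge1}c_nz^n$, where $c_n>0$ and $\sum c_n=1$. Then $(I-P)^{1/2}=I-\sum c_nP^n$, which proves (ii).

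Finally,
$$
T_\varepsilon=(1+\varepsilon A)^{-1}(\varepsilon+A)(\varepsilon+B)^{-1}+\varepsilon A_\varepsilon\,B(\varepsilon+B)^{-1}.
$$
We have $\|\varepsilon(\varepsilon+B)^{-1}\|\le1$ and $\|A(\varepsilon+B)^{-1}\|\le\|B(\varepsilon+B)^{-1}\|\le2$. The two terms thus have norms at most $3$ and $4$. ∎

Add a point $\partial$ to $\Sigma$, and extend functions in $L^1$ or $L^2$ by the value $0$ at $\partial$. In integrals over pairs of points, $F$ means the value at the first point and $\tilde F$ the value at the second.

**Lemma 5** (Integration by parts)**.** *For each elementary generator $A$ there is a positive measure $J_A$ on $(\Sigma\cup\{\partial\})^2$ such that, for real $F,G\in L^1\cap L^\infty$,*
$$
\langle AF,G\rangle=\int(F-\tilde F)\,G\,dJ_A,\qquad\langle AF,F\rangle=\frac12\int(F-\tilde F)^2\,dJ_A, \tag{3}
$$
$$
\int(F-\tilde F)\,dJ_A=0. \tag{4}
$$

**Proof.** Write $A=c(I-P)$. Since $\Sigma$ is standard Borel, the positive bimeasure $c\langle P\mathbf 1_{E_2},\mathbf 1_{E_1}\rangle$ defines a measure $J_0$ on $\Sigma^2$ with $\int G\tilde F\,dJ_0=c\langle PF,G\rangle$. Its marginals $\mu_1$ and $\mu_2$ are at most $c\mu$. Set
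$$
J_A=J_0+(c\mu-\mu_1)\otimes\delta_\partial+\delta_\partial\otimes(c\mu-\mu_2).
$$
Both marginals of $J_A$ equal $c\mu$ on $\Sigma$. Expanding the integrands gives (3) and (4). ∎

For an elementary generator $B$ and real $F$, write $\mathcal E(F)=\langle BF,F\rangle$. We say that $A$ is *$K$-dominated by $B$* if
$$
|\langle AF,G\rangle|\le K\sqrt{\mathcal E(F)\,\mathcal E(G)}\qquad\text{for all real }F,G\in L^2. \tag{5}
$$
This condition allows $J_A$ and $J_B$ to be mutually singular on $\Sigma^2$. The next lemma nevertheless bounds $A$ by nonlinear expressions involving only $J_B$.

**Lemma 6** (Square-root substitution)**.** *Let $A$ and $B$ be elementary generators satisfying (5). Let $v,w\in L^1\cap L^\infty$, with $v\ge0$ and $0\le w\le1$. Given $\eta>0$, put $h=\sqrt{v+\eta}$, so that $h(\partial)=\sqrt\eta$, and define $X,Y_w\ge0$ by*
$$
X^2=\frac12\int(h-\tilde h)^2\,dJ_B,\qquad Y_w^2=\frac12\int h^2(w-\tilde w)^2\,dJ_B .
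$$
*Then*
$$
|\langle Aw,v\rangle|\le K\,(4XY_w+6X^2). \tag{6}
$$

**Proof.** The functions $F=h-\sqrt\eta$ and $G=hw$ belong to $L^1\cap L^\infty$ and vanish at $\partial$. By (4), a constant may be added to the second factor in the first formula of (3). Hence
$$
\langle Aw,v\rangle=\int h^2(w-\tilde w)\,dJ_A
$$
and
$$
\langle AG,F\rangle-\langle AF,G\rangle=\int\big[(hw-\tilde h\tilde w)h-(h-\tilde h)hw\big]\,dJ_A=\int h\tilde h\,(w-\tilde w)\,dJ_A .
$$
Subtracting, we get
$$
\langle Aw,v\rangle=\langle AG,F\rangle-\langle AF,G\rangle+\int(F-\tilde F)\,h(w-\tilde w)\,dJ_A. \tag{7}
$$
We also have the identity
$$
h(w-\tilde w)=(G-\tilde G)-\tilde w\,(F-\tilde F). \tag{8}
$$
By (8), (3) and the Cauchy–Schwarz inequality, the integral in (7) has modulus at most
$$
2\sqrt{\langle AF,F\rangle\langle AG,G\rangle}+2\langle AF,F\rangle .
$$
Every term can now be estimated by (5), which gives
$$
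|\langle Aw,v\rangle|\le K\Big(4\sqrt{\mathcal E(F)\mathcal E(G)}+2\mathcal E(F)\Big).
$$
Here $\mathcal E(F)=X^2$. Moreover, (8) and the triangle inequality in $L^2(J_B)$ give $\sqrt{\mathcal E(G)}\le X+Y_w$. This proves (6). ∎

## 4. Main Results

### 4.1. Entropy Inequality

The following estimate does not require commutation.

**Theorem 1** (Entropy inequality)**.** *Let $A$ and $B$ be elementary generators. Suppose that $A$ is $K$-dominated by $B$ and that $B$ is $\kappa$-dominated by itself, with $\kappa\ge1$. Then, for all integrable simple functions $f$ and $g$,*
$$
\int_0^\infty\big|\langle Ae^{-sB}f,\,e^{-sB^*}g\rangle\big|\,ds\le336\,K\kappa\;\mathcal C(f,g). \tag{9}
$$
*If, in addition, $A$ and $B$ commute, then*
$$
|\langle AB^{-1}f,g\rangle|\le672\,K\kappa\;\mathcal C(f,g),\qquad\|AB^{-1}\|_{L^p\to L^p}\le672\,K\kappa\,pp'. \tag{10}
$$

**Proof.** First let $f=\mathbf 1_{E_1}$ and $g=\mathbf 1_{E_2}$, with $r_j=\mu(E_j)\in(0,\infty)$. Replacing $(A,B)$ by $(A^*,B^*)$ preserves the hypotheses and exchanges the roles of $f$ and $g$. We may therefore assume that $\eta:=r_2/r_1\le1$. Direct integration gives
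$$
\Lambda:=\mathcal C(f,g)=r_2\big(2+\log(1/\eta)\big).
$$
Put $u=e^{-sB}f$ and $v=e^{-sB^*}g$. These functions take values in $[0,1]$ and depend smoothly on $s$ in $L^1\cap L^\infty$. Define $h$, $X$ and $Y=Y_u$ as in Lemma 6. We shall bound the integrals of $X^2$ and $Y^2$ over $s$.

Consider the entropy
$$
H(s)=\int\Big[(v+\eta)\log\Big(1+\frac v\eta\Big)-v\Big]\,d\mu .
$$
Its integrand lies between $0$ and $v^2/(2\eta)$. Since $\eta\log(1+1/\eta)\le1$, we have $H(0)\le r_2\log(1+1/\eta)\le\Lambda$. Let $\ell=\log(1+v/\eta)$. By Lemma 5,
$$
-\frac{dH}{ds}=\langle B\ell,v\rangle=\int h^2(\ell-\tilde\ell)\,dJ_B .
$$
The inequality $\log z\ge1-1/z$ yields
$$
h^2(\ell-\tilde\ell)=2h^2\log(h/\tilde h)\ge2h(h-\tilde h)=(h-\tilde h)^2+(v-\tilde v).
$$
The last term integrates to zero by (4). Thus $-dH/ds\ge2X^2$, and
$$
\int_0^\infty X^2\,ds\le\Lambda/2. \tag{11}
$$

Next consider $W(s)=\int u^2h^2\,d\mu\ge0$. We have $W(0)\le r_2+\eta r_1\le\Lambda$. Using $2u(u-\tilde u)=(u-\tilde u)^2+u^2-\tilde u^2$ and Lemma 5, we find
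$$
-\frac{dW}{ds}=2\langle Bu,uh^2\rangle+\langle B(u^2),v\rangle=2Y^2+2\langle B(u^2),v\rangle .
$$
Apply Lemma 6 to the pair $(B,B)$ with $w=u^2$. Since $Y_{u^2}\le2Y$,
$$
-\frac{dW}{ds}\ge2Y^2-16\kappa XY-12\kappa X^2\ge Y^2-76\kappa^2X^2 .
$$
Together with (11), this gives
$$
\int_0^\infty Y^2\,ds\le39\kappa^2\Lambda. \tag{12}
$$

Now apply Lemma 6 to the pair $(A,B)$ with $w=u$. From (11), (12) and the Cauchy–Schwarz inequality,
$$
\int_0^\infty|\langle Au,v\rangle|\,ds\le K\big(4\kappa\sqrt{39/2}+3\big)\Lambda\le21K\kappa\,\mathcal C(f,g).
$$

A nonnegative simple function is a positive combination of indicators of nested sets. Its rearrangement is the same combination of their rearrangements. The last bound therefore holds for all nonnegative simple $f$ and $g$. Splitting each complex function into four nonnegative parts costs a factor $16$, which proves (9).

If $A$ and $B$ commute, then $AB^{-1}=2\int_0^\infty e^{-sB}Ae^{-sB}\,ds$. Hence (10) follows from (9) and Lemma 2. ∎

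### 4.2. From $L^2$ to $L^p$

We now remove the sector condition on $B$. This is our main result.

**Theorem 2** (Comparison of commuting generators)**.** *Let $A$ and $B$ be commuting Markov generators, and let $M>0$. Suppose that $\mathrm{Dom}_2(B)\subset\mathrm{Dom}_2(A)$ and*
$$
\|Ax\|_2\le M\|Bx\|_2,\qquad x\in\mathrm{Dom}_2(B). \tag{13}
$$
*Then, for every $1<p<\infty$, one has $\mathrm{Dom}_p(B)\subset\mathrm{Dom}_p(A)$ and*
$$
\|Ax\|_p\le C\,(pp')^2M\,\|Bx\|_p,\qquad x\in\mathrm{Dom}_p(B). \tag{14}
$$

**Proof.** Dividing $A$ by $M$, we assume $M=1$. By Lemma 4, $R=A_\varepsilon^{1/2}$ and $S=B_\varepsilon^{1/2}$ are commuting elementary generators, and $\|A_\varepsilon x\|_2\le7\|B_\varepsilon x\|_2$ for all $x$. For real $F$ and $G$, parts (i), (iii) and (ii) of Lemma 1 give, in turn,
$$
\begin{aligned}
|\langle RF,G\rangle|&=\big|\langle A_\varepsilon^{1/4}F,(A_\varepsilon^*)^{1/4}G\rangle\big|\le C\|A_\varepsilon^{1/4}F\|_2\|A_\varepsilon^{1/4}G\|_2\\
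&\le C\|B_\varepsilon^{1/4}F\|_2\|B_\varepsilon^{1/4}G\|_2\le C\sqrt{\langle SF,F\rangle\langle SG,G\rangle}.
\end{aligned}
$$
The same computation applies with $S$ in place of $R$. Hence Theorem 1 holds for $(R,S)$ with absolute constants $K$ and $\kappa$. Since $T_\varepsilon=(RS^{-1})^2$, we obtain
$$
\|T_\varepsilon\|_{L^p\to L^p}\le C(pp')^2. \tag{15}
$$

Let $x\in\mathrm{Dom}_p(B)$ and $x_\varepsilon=(1+\varepsilon A)^{-1}x$. Then $x_\varepsilon\to x$ and $B_\varepsilon x\to Bx$ in $L^p$. Also, $Ax_\varepsilon=T_\varepsilon B_\varepsilon x-\varepsilon x_\varepsilon$. Therefore
$$
\limsup_{\varepsilon\to0}\|Ax_\varepsilon\|_p\le C(pp')^2\|Bx\|_p .
$$
The space $L^p$ is reflexive and the graph of $A$ is weakly closed. It follows that $x\in\mathrm{Dom}_p(A)$ and that (14) holds. ∎

**Remark 1.** If a Markov generator $B$ is normal on $L^2$, Theorem 2 applies with $A=B^*$. Thus $B$ and $B^*$ have the same domain in every $L^p$, $1<p<\infty$.

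**Theorem 3** (Ratios of Lévy exponents)**.** *Let $\psi_1$ and $\psi_2\not\equiv0$ be Lévy exponents on $\mathbb R^d$ such that $m=\psi_1/\psi_2$ is essentially bounded. Let $1<p<\infty$.*

*(i) One has $\|m\|_{M_p}\le C(pp')^2\|m\|_\infty$.*

*(ii) If $\psi_2$ is sectorial, that is, $|\psi_2|\le\kappa\operatorname{Re}\psi_2$, then*
$$
|\langle m(D)f,g\rangle|\le C\kappa^2\|m\|_\infty\,\mathcal C(f,g)
$$
*for all integrable simple $f$ and $g$. In particular, $\|m\|_{M_p}\le C\kappa^2pp'\,\|m\|_\infty$.*

**Proof.** We may assume $\|m\|_\infty=1$. The generators $A=\psi_1(D)$ and $B=\psi_2(D)$ then satisfy (13) with $M=1$. Put $\psi_{j,\varepsilon}=(\varepsilon+\psi_j)/(1+\varepsilon\psi_j)$. The symbol $\psi_{1,\varepsilon}/\psi_{2,\varepsilon}$ of $T_\varepsilon$ is bounded by $7$ and tends to $m$ almost everywhere. Hence $T_\varepsilon\to m(D)$ strongly on $L^2$, and (15) gives (i).

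For (ii), let $\operatorname{Re}z\ge0$ and $z\ne0$. The arguments of $\varepsilon+z$ and $1+\varepsilon z$ both lie between $0$ and $\arg z$, so their difference has modulus at most $|\arg z|$. Consequently,
$$
|\psi_{2,\varepsilon}|\le\kappa\operatorname{Re}\psi_{2,\varepsilon},\qquad|\psi_{1,\varepsilon}|\le7\kappa\operatorname{Re}\psi_{2,\varepsilon}.
$$
By Plancherel's theorem, $(A_\varepsilon,B_\varepsilon)$ satisfies the hypotheses of Theorem 1 with constants $7\kappa$ and $\kappa$. We conclude by letting $\varepsilon\to0$ in (10). ∎

### 4.3. Products and Mixed Norms

The second argument uses the fact that (13) bounds every positive integer power of $AB^{-1}$ on $L^2$. One may therefore interpolate on a strip of arbitrary width. We denote by $\|\cdot\|_{q,p}$ the norm of $L^q(\Omega;L^p(\mathbb R^d))$, where $\Omega$ is a measure space.

**Theorem 4** (Products and mixed norms)**.** *Let $1<p,q<\infty$.*

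*(i) Let $\psi_1,\dots,\psi_l$ be Lévy exponents, none identically zero, and let $a_1,\dots,a_l\in\mathbb R$. If $m=\prod_j\psi_j^{a_j}$, defined with principal powers, is essentially bounded, then $\|m\|_{M_p}\le C_{p,a}\|m\|_\infty$. The constant depends only on $p$ and $(a_1,\dots,a_l)$.*

*(ii) In Theorem 2, suppose that $\Sigma=\Omega\times\mathbb R^d$ and that both semigroups commute with translations of $\mathbb R^d$. Then*
$$
\|Ax\|_{q,p}\le C_{p,q}\,M\,\|Bx\|_{q,p},\qquad x\in\mathrm{Dom}_2(B),
$$
*where $C_{p,q}$ depends only on $p$ and $q$.*

**Proof.** Choose an integer $n\ge2$ so large that the equations
$$
\frac1p=\Big(1-\frac1n\Big)\frac1{p_0}+\frac1{2n},\qquad\frac1q=\Big(1-\frac1n\Big)\frac1{q_0}+\frac1{2n}
$$
define exponents $p_0,q_0\in(1,\infty)$.

(i) Assume $\|m\|_\infty=1$. Put $m_z=\prod_j\psi_j^{a_jz}$ and $\omega=2\sum_j|a_j|$. For $\operatorname{Re}z\ge0$, we have $\|m_z\|_{M_2}\le e^{\omega|\operatorname{Im}z|}$. Applying Lemma 3 to $\psi_{j,\varepsilon}(D)$ and letting $\varepsilon\to0$ gives
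$$
\|m_{i\tau}\|_{M_{p_0}}\le N(p_0,p_0)^l\,e^{\omega|\tau|}.
$$
Stein's interpolation theorem [26], applied to $e^{z^2}m_z(D)$ on the strip $0\le\operatorname{Re}z\le n$, gives the assertion at $z=1$.

(ii) Assume $M=1$, and consider the entire family $E(z)=A_\varepsilon^zB_\varepsilon^{-z}\otimes I$. By Lemma 3, $E(i\tau)$ has norm at most $N(p_0,q_0)^2e^{4|\tau|}$ on $L^{q_0}(\Sigma;L^{p_0}(\mathbb R^d))$. By commutation, $E(n+i\tau)=(T_\varepsilon^n\otimes I)E(i\tau)$. This operator has norm at most $7^nN(2,2)^2e^{4|\tau|}$ on $L^2(\Sigma;L^2(\mathbb R^d))$. The mixed-norm version of Stein's theorem [27] now shows that $T_\varepsilon\otimes I$ has norm at most $C_{p,q}$ on $L^q(\Sigma;L^p(\mathbb R^d))$.

We remove the extra variable by transference, in the manner of [24]. Let $f,g\in L^2(\Omega\times\mathbb R^d)$ have bounded support in the second variable. For a cube $Q\subset\mathbb R^d$, put
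$$
F(t,y,\zeta)=|Q|^{-1/q}\mathbf 1_Q(y)f(t,y+\zeta),\qquad G(t,y,\zeta)=|Q|^{-1/q'}\mathbf 1_Q(y)g(t,y+\zeta).
$$
Their norms in $L^q(\Sigma;L^p)$ and $L^{q'}(\Sigma;L^{p'})$ are $\|f\|_{q,p}$ and $\|g\|_{q',p'}$. By translation invariance,
$$
\langle(T_\varepsilon\otimes I)F,G\rangle=\frac1{|Q|}\int_{\mathbb R^d}\big\langle T_\varepsilon(\mathbf 1_{Q+\zeta}f),\,\mathbf 1_{Q+\zeta}\,g\big\rangle\,d\zeta .
$$
Let the side of $Q$ tend to infinity. The integrand is bounded by $7\|f\|_2\|g\|_2$. It equals $\langle T_\varepsilon f,g\rangle$ on a set of measure $(1-o(1))|Q|$, and it vanishes outside a set of measure $(1+o(1))|Q|$. Hence
$$
|\langle T_\varepsilon f,g\rangle|\le C_{p,q}\|f\|_{q,p}\|g\|_{q',p'} .
$$
By duality, truncation and Fatou's lemma, $\|T_\varepsilon f\|_{q,p}\le C_{p,q}\|f\|_{q,p}$ for all $f\in L^2$.

Finally, $T_\varepsilon Bx=A_\varepsilon x+T_\varepsilon(Bx-B_\varepsilon x)\to Ax$ in $L^2$. Another use of Fatou's lemma completes the proof. ∎

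**Remark 2.** Farkas, Jacob and Schilling [28] study the spaces $H_p^{\psi,s}$ with norm $\|(1+\psi(D))^{s/2}x\|_p$. For $1<p<\infty$, Theorem 4(i) shows that $H_p^{\psi_1,s}$ embeds continuously in $H_p^{\psi_2,r}$ if and only if $|1+\psi_2|^r/|1+\psi_1|^s$ is bounded.

### 4.4. Applications

We return to the question raised by [4].

**Theorem 5** (Separation of left and right derivatives)**.** *Let $k$ be a monotone kernel, $\gamma\in[0,1]$ and $1<p<\infty$. Let $M\in[1,\infty]$ be the least constant such that $|\varphi|\le M|\varphi_\gamma|$. The least constant $N_p$ such that*
$$
\max\big(\|D_+^kx\|_p,\|D_-^kx\|_p\big)\le N_p\|D^{k,\gamma}x\|_p,\qquad x\in\mathrm{Dom}_p(D^{k,\gamma}),
$$
*satisfies $M\le N_p\le C(pp')^2M$. If $\gamma\ne1/2$, the three operators have the same domain in $L^p(\mathbb R)$ and, for every $k$,*
$$
N_p\le\frac{C(pp')^2}{|2\gamma-1|}. \tag{16}
$$

**Proof.** The upper bound follows from Theorem 2. By (2), we have $|2\gamma-1|\,|\varphi|\le|\varphi_\gamma|\le|\varphi|$. This gives (16) and the equality of the domains.

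For the lower bound, take $x_R(t)=e^{i\xi t}\chi(t/R)$, where $0\ne\chi\in C_c^\infty(\mathbb R)$. By Definition 3, there is a constant $c_\chi$ such that
$$
\frac{\|D_+^kx_R-\varphi(\xi)x_R\|_p}{\|x_R\|_p}\le c_\chi\int_0^\infty\min(1,r/R)\,\nu(dr).
$$
The right-hand side tends to $0$ as $R\to\infty$. The same holds for $D^k_-$ with $\overline{\varphi(\xi)}$. Hence $|\varphi(\xi)|\le N_p|\varphi_\gamma(\xi)|$. ∎

On a bounded interval, we obtain the estimate with a weight that vanishes at the end points and with a lower order term.

**Corollary 1** (Caputo derivatives on an interval)**.** *Let $k$ be a monotone kernel, $\gamma\in[0,1]\setminus\{1/2\}$ and $1<p<\infty$. Put $L=b-a$ and $\rho(t)=\min(t-a,b-t)$. Then every $x\in AC[a,b]$ satisfies*
$$
\|\rho D_\pm^kx\|_{L^p(a,b)}\le\frac{C(pp')^2}{|2\gamma-1|}\Big(\|\rho D^{k,\gamma}x\|_{L^p(a,b)}+L^{1/p}\,\|k\|_{L^1(0,L)}\,\|x\|_\infty\Big).
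$$

**Proof.** Extend $\rho$ by zero and $x$ by its end values. Then $\rho x\in W^{1,1}(\mathbb R)$, and
$$
D_\pm^k(\rho x)(t)-\rho(t)D_\pm^kx(t)=\int_0^\infty\big(\rho(t)-\rho(t\mp r)\big)\,x(t\mp r)\,\nu(dr).
$$
We have $\|\rho-\rho(\cdot\mp r)\|_p\le L^{1/p}\min(r,L)$ and $\int\min(r,L)\,\nu(dr)=\|k\|_{L^1(0,L)}$. The right-hand side therefore has $L^p(\mathbb R)$ norm at most $L^{1/p}\|k\|_{L^1(0,L)}\|x\|_\infty$.

We may assume that $\rho D^{k,\gamma}x\in L^p$. Then $\rho x$ and $D^{k,\gamma}(\rho x)$ belong to $L^1\cap L^p$, so $\rho x\in\mathrm{Dom}_p(D^{k,\gamma})$. It remains to apply (16) to $\rho x$. ∎

Next, consider the distributed system
$$
\mathcal Tx+\psi(t,D)x+\lambda x=f,\qquad(t,y)\in\Omega\times\mathbb R^d, \tag{17}
$$
where $\lambda>0$, $\psi(t,D)$ acts on $y$, and $\mathcal T$ is any Markov generator acting on $t\in\Omega$. For instance, $\mathcal T$ may be $d/dt$ on $(a,b)$ with zero initial value, or $D^{k,\gamma}$ on $\mathbb R$. It may also be $D^{k,\gamma}$ on $(a,b)$ with zero exterior values, defined by killing the associated Lévy process when it leaves the interval.

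We assume that $\psi(t,\xi)$ is measurable in $t$ and a Lévy exponent in $\xi$. We also assume that, for some real Lévy exponent $\psi_0$ and some $\kappa\ge1$,
$$
\psi_0(\xi)\le\operatorname{Re}\psi(t,\xi),\qquad|\psi(t,\xi)|\le\kappa\,\psi_0(\xi). \tag{18}
$$
Parabolic equations of a fixed order $\sigma$, as in [12,15], correspond to $\mathcal T=d/dt$ and $\psi_0=c|\xi|^\sigma$.

**Theorem 6** (Maximal regularity)**.** *Under these assumptions, for each $f\in L^2$, equation (17) has a unique solution $x\in\mathrm{Dom}_2(\mathcal T)\cap\mathrm{Dom}_2(\psi_0(D))$. For all $1<p,q<\infty$, it satisfies*
$$
\lambda\|x\|_{q,p}+\|\psi_0(D)x\|_{q,p}\le C_{p,q}\|f\|_{q,p}, \tag{19}
$$
$$
\|\mathcal Tx\|_{q,p}+\|\psi(t,D)x\|_{q,p}\le C_{p,q}\,\kappa\,\|f\|_{q,p}, \tag{20}
$$
*where $C_{p,q}$ depends only on $p$ and $q$. For each $f\in L^p$, there is a unique solution in $\mathrm{Dom}_p(\mathcal T)\cap\mathrm{Dom}_p(\psi_0(D))$, and it satisfies these estimates with $q=p$.*

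**Proof.** For fixed $\xi$, the operator $B(\xi)=\mathcal T+\psi(\cdot,\xi)+\lambda$ is a bounded accretive perturbation of $\mathcal T$ on $L^2(\Omega)$. Through the Fourier transform in $y$, the semigroups $e^{-sB(\xi)}$ define a strongly continuous semigroup $e^{-sB}$ on $L^2(\Omega\times\mathbb R^d)$. Trotter's formula for each $\xi$, together with dominated convergence, gives the strong limit
$$
e^{-sB}=\lim_{n\to\infty}\big(e^{-s\mathcal T/n}\,e^{-s(\psi(t,D)+\lambda)/n}\big)^n .
$$
Each factor is positive and contractive for the $L^1$ and $L^\infty$ norms. Hence $B$ is a Markov generator. It commutes with $\psi_0(D)$ and with translations in $y$.

Let $x=B^{-1}f$, so that $B(\xi)\hat x(\cdot,\xi)=\hat f(\cdot,\xi)$. Take the real part of the inner product with $\hat x(\cdot,\xi)$. Since $\mathcal T$ is accretive, (18) gives
$$
\big(\lambda+\psi_0(\xi)\big)\|\hat x(\cdot,\xi)\|_{L^2(\Omega)}\le\|\hat f(\cdot,\xi)\|_{L^2(\Omega)}. \tag{21}
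$$
Thus $\psi_0(D)x$, $\psi(t,D)x$ and $\mathcal Tx$ belong to $L^2$. This proves existence in $L^2$, and the same computation proves uniqueness.

By (21), both $A=\psi_0(D)$ and $A=\lambda I$ satisfy (13) with $M=1$. Theorem 4(ii) gives (19). For almost every $t$, Theorem 3(i) gives
$$
\|\psi(t,D)x(t,\cdot)\|_p\le C(pp')^2\kappa\,\|\psi_0(D)x(t,\cdot)\|_p. \tag{22}
$$
Estimate (20) follows from (19), (22) and the equation.

For $f\in L^p$, approximate by functions in $L^2\cap L^p$. The estimates, (22) and closedness of the generators give a solution in the stated class. If $x$ belongs to this class and solves (17) with $f=0$, multiply the equation by $|x|^{p-2}\overline x$ and integrate. The operators $\mathcal T$ and $\psi(t,D)$ are accretive on $L^p$, so $\lambda\|x\|_p^p\le0$. Hence $x=0$. ∎

Since only measurability in $t$ is required, a control may select the spatial operator itself, for example its kernel and its weight $\gamma$.

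**Corollary 2** (Continuity of solutions)**.** *Let $U$ be a metric space. Let $\Psi(u,\xi)$ be continuous in $u\in U$ and a Lévy exponent in $\xi$, satisfying (18) uniformly in $u$. Fix $1<p<\infty$ and $f\in L^p$. For a measurable control $u:\Omega\to U$, let $x_u$ solve (17) with $\psi(t,\xi)=\Psi(u(t),\xi)$. If $u_n\to u$ almost everywhere, then*
$$
x_{u_n}\to x_u,\qquad\psi_0(D)x_{u_n}\to\psi_0(D)x_u,\qquad\mathcal Tx_{u_n}\to\mathcal Tx_u\qquad\text{in }L^p .
$$
*If $\mathcal T=D^{k,\gamma}$ on $\mathbb R$, with $k$ monotone and $\gamma\ne1/2$, then also $D^k_\pm x_{u_n}\to D^k_\pm x_u$ in $L^p$.*

**Proof.** The bounds of Theorem 6 are uniform in the control, so we may assume $f\in L^1\cap L^\infty$. The difference $x_{u_n}-x_u$ solves (17) for the control $u_n$, with right-hand side
$$
f_n=\big(\Psi(u,D)-\Psi(u_n,D)\big)x_u .
$$
By Plancherel's theorem and dominated convergence, $f_n\to0$ in $L^2$. By (19) and Theorem 3, $(f_n)$ is bounded in every $L^q$, $1<q<\infty$. Hölder's inequality then gives $f_n\to0$ in $L^p$. The conclusions follow from Theorems 6 and 5. ∎

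We finish with three examples on the sharpness of the results.

**Example 1** (The constants)**.** Let $k(r)=r^{-\alpha}/\Gamma(1-\alpha)$ with $0<\alpha<1$, so that $\varphi(\xi)=(i\xi)^\alpha$. In Theorem 5,
$$
M=\Big(\cos^2\frac{\pi\alpha}2+(2\gamma-1)^2\sin^2\frac{\pi\alpha}2\Big)^{-1/2}.
$$
This tends to $1/|2\gamma-1|$ as $\alpha\to1$. The dependence on $\gamma$ in (16) is therefore sharp, and no bound uniform in $k$ exists for $\gamma=1/2$.

For $\alpha=1/2$, the exponent $\varphi$ is sectorial, and $\overline\varphi/\varphi=-i\operatorname{sgn}\xi$ is the symbol of the Hilbert transform. Its norm on $L^p$ is comparable to $pp'$. Hence the order in Theorem 3(ii) is optimal, and Theorem 3 fails for $p=1$ and $p=\infty$.

**Example 2** (Commutation is needed)**.** Let $T=d/dt$ on $L^2(a,b)$, with zero initial value. The left and right Riemann–Liouville derivatives $B=T^{1/4}$ and $A=(T^*)^{1/4}$ are Markov generators. They satisfy (13) by Lemma 1(i).

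The function $x(t)=(t-a)^{1/4}$ is the left fractional integral of a constant, so it belongs to every $\mathrm{Dom}_p(B)$. Elements of $\mathrm{Dom}_p(A)$ are right fractional integrals of $L^p$ functions. For $p>4$ they tend to $0$ at $b$, by Hölder's inequality. Thus $x\notin\mathrm{Dom}_p(A)$, and the conclusion of Theorem 2 fails.

**Example 3** (Monotonicity is needed)**.** Use the positive analytic kernels $k_n(r)=r^{n-1}e^{-r}$ in the convolution formulas of Definition 3. The left and right derivatives have equal $L^2$ norms, and the ratio of their symbols is $-e^{2in\arctan\xi}$. By a theorem of Hörmander [29], if $\theta$ is a real $C^2$ function that is not affine, then $\|e^{in\theta}\|_{M_p}$ is unbounded in $n$ for every $p\ne2$. So (16), with $\gamma=1$, does not hold uniformly over positive analytic kernels.

## 5. Conclusions

For two commuting Markov generators, an inequality $\|Ax\|_2\le M\|Bx\|_2$ passes to every $L^p$, $1<p<\infty$, at a cost that depends only on $p$. A ratio of Lévy exponents is therefore an $L^p$ multiplier exactly when it is bounded. For combined fractional operators with monotone kernels and $\gamma\ne1/2$, this gives a valid form of the separation of left and right derivatives used in [4]. It also gives maximal regularity, and continuous dependence on measurable controls, for systems (17) satisfying (18).

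Three questions remain open. The optimal growth in $p$ is determined here only for sectorial denominators; in general it lies between $pp'$ and $(pp')^2$. We do not know whether every bounded ratio of Lévy exponents is of weak type $(1,1)$. Finally, Example 2 shows that an unweighted theory on a bounded interval must restrict $p$, and the correct range for a general monotone kernel has still to be found.
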